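# The cost of column pairing in the randomized symmetric Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The randomized symmetric Gauss-Seidel (RSGS) method of Sha and Zhang samples a column as the NRGS method of Niu and Zheng does, and then minimizes over that column together with a fixed partner. From any given point, its step is at least as good as the NRGS step. We show that RSGS can nevertheless need on the order of $\sqrt n$ times as many iterations, and that this order is sharp. The comparison is for full column rank matrices with $n$ unit columns, a fixed relative accuracy $\varepsilon\le1/4$, and the worst starting point for each method. For sampling by $p$-th powers of the gradient entries, with $0<p<\infty$ fixed, the sharp order is $n^{2/(p+2)}$. For $p=2$, a loss of order $n^{1/4}$ occurs even when every column is orthogonal to its partner. We also show that the worst-case rate of RSGS on ill-conditioned matrices is, up to a constant, the geometric mean of the standard uniform and Gauss-Southwell rates.

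**Keywords:** randomized symmetric Gauss-Seidel; linear least squares; adaptive sampling; lower bound; block coordinate descent

**Mathematics Subject Classification:** 65F10, 65F20, 68W20

## 1. Introduction

This paper concerns the linear least squares problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|_2. \tag{1.1}$$

Throughout, $A\in\mathbb R^{m\times n}$ has full column rank and its columns $A_i$ have unit length. We write $x_*=A^\dagger b$, $\|\cdot\|=\|\cdot\|_2$, and

$$\lambda=\lambda_{\min}(A^\top A),\qquad \nu=\min_{x\ne0}\frac{\|Ax\|^2}{\|x\|_1^2},\qquad\text{so that}\quad \frac\lambda n\le\nu\le\lambda\le1 .$$

Gauss-Seidel methods solve (1.1) by minimizing over one coordinate at a time. With uniform sampling, the expected squared error in the $A^\top A$-norm contracts by a factor of at most $1-\lambda/n$ per step [1]. With the greedy Gauss-Southwell rule, the factor is at most $1-\nu$ [2]. The NRGS method of Niu and Zheng [3] lies between these two rules. With $r_k=b-Ax_k$, it sets

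$$x_{k+1}=x_k+(A_i^\top r_k)e_i\quad\text{with probability}\quad \frac{|A_i^\top r_k|^2}{\|A^\top r_k\|^2}. \tag{1.2}$$

The RSGS method of Sha and Zhang [4] amounts to drawing $i$ in the same way and minimizing over both coordinates $i$ and $n+1-i$. For even $n$, their bound has the factor $1-\lambda/(n-2)$ after the first step, whereas the NRGS bound has $1-\lambda/(n-1)$. They infer that RSGS is theoretically the better method [4, Remark 1].

We ask whether this comparison of bounds extends to the methods themselves, and how far the RSGS bound can be improved. Iteration counts below refer to the worst starting point for each method.

1. At fixed accuracy, the largest possible ratio of RSGS iterations to NRGS iterations has order exactly $\sqrt n$. With exponent $p\in(0,\infty)$ in place of $2$ in (1.2), the order is $n^{2/(p+2)}$ (Theorems 1 and 2). For uniform and for greedy selection, the ratio is bounded independently of $n$ (Remark 1).
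2. A ratio of order at least $n^{1/4}$ occurs with orthogonal partners (Theorem 2). In that case an RSGS step is just an NRGS step followed by one more exact coordinate update.
3. RSGS contracts by a factor of at most $1-\sqrt{\nu\lambda/n}$. For small $\lambda$, this rate is optimal up to a constant at every order of magnitude of $\nu/\lambda$ (Theorems 1 and 3).

Section 2 reviews earlier work. Section 3 proves the upper bounds, Section 4 constructs the extremal matrices, and Section 5 concludes.

## 2. Related work

Gower et al. [5] analyzed sampling proportional to the sketched loss. Steinerberger [6] analyzed Kaczmarz iterations that sample by $p$-th powers of the residual, and Coleman [7] recently expressed the gain for $p=2$ through the concentration of the residual. These works give convergence guarantees based on the expected progress of a step. The rate in Theorem 1 is a short consequence of Steinerberger's Hölder argument, combined with the constant $\nu$ of Nutini et al. [2]. Our main contribution is the lower bounds, which require control of whole trajectories.

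Stich, Raj and Jaggi [8] constructed quadratics on which greedy selection gains only a constant factor over uniform selection at every step. Their examples compare two selection rules. We keep the selection rule and enlarge the update.

Tu et al. [9] showed that a fixed partition into blocks can be arbitrarily slower than freshly sampled blocks. Xie and Yang [10] obtained refined bounds for general block distributions. In both papers the distribution does not depend on the iterate, while the effect studied here comes from that dependence.

Additional work is known to hurt in some sampling algorithms. Blocking can slow a Gaussian Gibbs sampler [11], and extra updates can delay mixing [12], although not in the monotone setting of Peres and Winkler [13]. We know of no earlier result of this kind for residual-weighted sampling. Our construction uses the known correspondence between projection methods and gossip averaging on a graph [14].

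## 3. Upper bounds for the randomized symmetric Gauss-Seidel method

Fix $0<p<\infty$ and put $\theta=2/(p+2)$.

**Algorithm 1** (NRGS$_p$ and RSGS$_p$). Given $A$, $b$ and $x_0$, repeat for $k=0,1,2,\dots$:

1. Compute $g=A^\top(b-Ax_k)$. If $g=0$, keep $x_k$ from now on.
2. Draw $i$ with probability $\pi_i=|g_i|^p/\|g\|_p^p$.
3. Let $x_{k+1}$ minimize $\|Ax-b\|$ over $x_k+\operatorname{span}\{e_i\}$ for NRGS$_p$, or over $x_k+\operatorname{span}\{e_i,e_{n+1-i}\}$ for RSGS$_p$.

For $p=2$, each pair has the same probability as under criterion (3.6) of [4]. Thus RSGS$_2$ is the method of that paper.

Let $z_k=A(x_*-x_k)$, so that $\|z_k\|^2=\|x_k-x_*\|_{A^\top A}^2$ and $g=A^\top z_k$. A step projects $z_k$ onto the orthogonal complement of the columns used. Hence

$$\|z_{k+1}\|^2\le\|z_k\|^2-g_i^2, \tag{3.1}$$

with equality for NRGS$_p$. We write $\mathbb E_k$ for expectation conditional on the first $k$ steps.

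Let $T^{\rm N}_p(A,\varepsilon)$ be the least $k$ such that NRGS$_p$ satisfies $\mathbb E\|z_k\|^2\le\varepsilon\|z_0\|^2$ for all $b$ and $x_0$. Define $T^{\rm S}_p(A,\varepsilon)$ in the same way for RSGS$_p$.

We need two elementary lemmas.

**Lemma 1.** *Let $g\neq0$, let $\omega_1,\dots,\omega_n>0$, and put $\Omega=\sum_i\omega_i^{-p/2}$. Then*

$$\sum_i\pi_ig_i^2\ge n^{-\theta}\|g\|_{p+2}^2,\qquad \sum_i\pi_i\omega_ig_i^2\ge\Omega^{-2/p}\|g\|_p^2 .$$

*Proof.* Hölder's inequality gives $\|g\|_p^p\le\big(\sum_i\omega_i|g_i|^{p+2}\big)^{1-\theta}\Omega^\theta$. Taking all $\omega_i=1$ gives the first claim. Raising the inequality to the power $(p+2)/p$ gives the second. □

**Lemma 2.** *There is an $x_0\ne x_*$ from which every sequence of $k$ exact single-coordinate steps satisfies $\|z_k\|\ge(1-\sqrt{k\nu})\|z_0\|$.*

*Proof.* Choose $x_0\ne x_*$ with $\|z_0\|=\sqrt\nu\,\|x_*-x_0\|_1$. Each step has $\|x_{t+1}-x_t\|_1^2=\|z_t\|^2-\|z_{t+1}\|^2$. By the Cauchy-Schwarz inequality, $\|x_k-x_0\|_1\le\sqrt k\,\|z_0\|$. Therefore

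$$\|z_k\|\ge\sqrt\nu\,\|x_*-x_k\|_1\ge(1-\sqrt{k\nu})\|z_0\|.\qquad\square$$

**Theorem 1.** *Let $\rho=\nu^{1-\theta}(\lambda/n)^\theta$. Both methods in Algorithm 1 satisfy*

$$\mathbb E\|z_k\|^2\le(1-\rho)^k\|z_0\|^2. \tag{3.2}$$

*Moreover, for $0<\varepsilon\le1/4$,*

$$T^{\rm S}_p(A,\varepsilon)\le8\ln(1/\varepsilon)\,n^\theta\,T^{\rm N}_p(A,\varepsilon). \tag{3.3}$$

*Proof.* Put $y=x_*-x_k$. Hölder's inequality and interpolation of norms give

$$\|z_k\|^2=g^\top y\le\|g\|_{p+2}\|y\|_1^{1-\theta}\|y\|_2^\theta\le\|g\|_{p+2}\,\nu^{-(1-\theta)/2}\lambda^{-\theta/2}\|z_k\|.$$

Thus $\|g\|_{p+2}^2\ge\nu^{1-\theta}\lambda^\theta\|z_k\|^2$. Together with (3.1) and Lemma 1, this proves (3.2).

Since $\rho\ge\nu n^{-\theta}$, it follows that $T_p^{\rm S}\le2\ln(1/\varepsilon)n^\theta/\nu$. Lemma 2 gives $T_p^{\rm N}\ge1/(4\nu)$, and (3.3) follows. □

**Remark 1.** For greedy and for uniform selection, (3.3) holds without the factor $n^\theta$. If $i$ maximizes $|g_i|$, then $g_i^2\ge\nu\|z_k\|^2$. The paired method then has rate at least $\nu$, and Lemma 2 applies to the unpaired one.

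If $i$ is uniform, the paired method has rate at least $\lambda/n$ by (3.1). The unpaired method satisfies $\mathbb Ez_k=(I-AA^\top/n)^kz_0$. It therefore needs at least $n/(2\lambda)$ steps when $z_0$ is a left singular vector for $\sqrt\lambda$.

## 4. Extremal examples

Let $n\ge8$ and $N=\lfloor n/2\rfloor-3$, so that $N\ge n/9$. Put

$$\sigma=5^{-2/p},\qquad\kappa=n^{2/p}.$$

We use one construction with the two parameter sets in Table 1. In both, $0<\tau\le\mu\le1$ and $0<\eta\le1$. The last column gives the exponent of the slowdown that we will prove.

**Table 1.** Parameters of the two examples.

| Example | $p$ | $\mu$ | $\tau$ | $\eta$ | $\chi$ |
|---|---|---|---|---|---|
| I | any | $1$ | $n^{-\theta}$ | $\sigma/(8\kappa\sqrt n)$ | $\theta$ |
| II | $2$ | $n^{-1/2}/20$ | $n^{-3/4}/20$ | $1$ | $1/4$ |

Let $M$ be any integer with

$$M\ge\max\{n\kappa\Gamma,\,2/\delta\},\qquad \Gamma=\frac{100n}{\eta^2\tau},\qquad \delta=\frac1{128n}\Big(\frac{\eta\sqrt\tau}{36}\Big)^p\Big(\frac\tau n\Big)^{3/2}. \tag{4.1}$$

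For fixed $p$, this threshold is polynomial in $n$.

**The tree.** Take a path $L-U-V-H$ and attach leaves $1,\dots,N$ to $H$. Give the vertices the weights

$$w_L=M,\qquad w_U=w_V=1,\qquad w_H=\mu,\qquad w_1=\dots=w_N=\tau.$$

Label $N+4$ coordinates of $\mathbb R^n$ by these vertices, and call the remaining ones *padding* coordinates. For $z\in\mathbb R^n$, the *value* at vertex $\alpha$ is $\xi_\alpha=e_\alpha^\top z/\sqrt{w_\alpha}$. We denote the values at $L,U,V,H$ and leaf $j$ by $\ell,u,v,h$ and $y_j$.

To each edge $\alpha\beta$ assign the unit vector

$$a_{\alpha\beta}=\sqrt{c_{\alpha\beta}}\Big(\frac{e_\alpha}{\sqrt{w_\alpha}}-\frac{e_\beta}{\sqrt{w_\beta}}\Big),\qquad c_{\alpha\beta}=\frac{w_\alpha w_\beta}{w_\alpha+w_\beta}\in[\tau/2,1].$$

Then $a_{\alpha\beta}^\top z=\sqrt{c_{\alpha\beta}}(\xi_\alpha-\xi_\beta)$. Projecting onto $a_{\alpha\beta}^\perp$ replaces these two values by their weighted mean. We call this *averaging* the edge.

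**The matrix.** The $n\times n$ matrix $A$ has the following unit columns:

- four *core* columns, $a_{LU}$, $a_{UV}$, $e_U$ and $f=\sqrt{1-\eta^2}\,e_U+\eta\,a_{VH}$;
- the $N$ *leaf* columns $a_{Hj}$;
- the coordinate vectors of the $N+2$ or $N+3$ padding coordinates.

Place $e_U$ and $f$ in symmetric positions. Place each other core or leaf column opposite a padding column. If $n$ is odd, the remaining padding column goes in the middle. In Example II, the two columns of every pair are orthogonal.

The idea is as follows. Most of the error sits at the heavy vertex $L$ and must leave through $U$. Whenever RSGS$_p$ empties $U$, the pairing also averages $VH$. This disturbs $h$ and creates many small gradient entries at the leaves, which then attract most of the samples. NRGS$_p$ disturbs $h$ only slightly in Example I, and only rarely in Example II.

**Lemma 3.** *Let $g=A^\top z$, and let $\hat z$ be $z$ with its $L$-coordinate set to zero. Then*

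$$\|\hat z\|^2\le\Gamma\|g\|_\infty^2,\qquad\|z\|^2\le7M\|g\|_\infty^2 .$$

*Furthermore, $A$ is nonsingular and $1/(7M)\le\nu\le\lambda\le1/M$.*

*Proof.* Put $\gamma=\|g\|_\infty$. Then $|u|\le\gamma$, and the padding coordinates are also bounded by $\gamma$. We have

$$\eta\,|a_{VH}^\top z|\le|f^\top z|+|e_U^\top z|. \tag{4.2}$$

So the values at the ends of any edge differ by at most $3\gamma/(\eta\sqrt\tau)$. Every vertex is within three edges of $U$, so every value is at most $10\gamma/(\eta\sqrt\tau)$ in modulus. All weights other than $w_L$ are at most $1$, which proves the first inequality.

Since $c_{LU}\ge1/2$, we have $|\ell|\le(1+\sqrt2)\gamma$. Hence $\|z\|^2\le(6M+\Gamma)\gamma^2\le7M\gamma^2$, and $A$ is nonsingular. For any nonsingular square matrix, duality of norms gives

$$1/\nu=\max\{\|z\|^2:\|A^\top z\|_\infty\le1\}. \tag{4.3}$$

Thus $\nu\ge1/(7M)$. Finally, $\lambda\le\|A^\top e_L\|^2=1/(M+1)$. □

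We first show that the unpaired method is fast from every starting point.

**Lemma 4.** *In both examples, for all $b$, $x_0$ and $k$, NRGS$_p$ satisfies*

$$\mathbb E\|z_k\|^2\le3e^{-\sigma\lambda k/16}\|z_0\|^2 .$$

*Proof.* In Example I, let $Q$ be the orthogonal projector onto the span of the leaf and padding columns. In Example II, let $Q$ be the orthogonal projector onto $\{e_L,e_U,e_V\}^\perp$. In both cases $Q$ fixes the leaf and padding columns and annihilates $e_L,e_U,e_V$. Define

$$\Phi(z)=\|z\|^2+\kappa\|Qz\|^2 .$$

Set $\omega_i=1$ for core columns and $\omega_i=\kappa$ for the others. A step along $A_i\ne f$ changes $\Phi$ by exactly $-\omega_ig_i^2$. A step along $f$ changes it by $-g_f^2+\kappa\Delta$, where

$$g_f=f^\top z,\qquad \Delta=\|Q(z-g_ff)\|^2-\|Qz\|^2 .$$

Put $\gamma=\|g\|_p\ge\|g\|_\infty$. Since $\sum_i\omega_i^{-p/2}\le5$, Lemma 1 gives

$$\mathbb E_k\Phi(z_{k+1})\le\Phi(z_k)-\sigma\gamma^2+\kappa\pi_f\Delta. \tag{4.4}$$

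We claim that $\kappa\pi_f\Delta\le\sigma\gamma^2/2$.

In Example I, distinct leaf columns have inner product $\tau/(\mu+\tau)\in(0,1/2]$. The Gram matrix of the leaf and padding columns therefore has all eigenvalues at least $1/2$, so $\|Qz\|^2\le2n\gamma^2$. Also $\|Qf\|\le\eta$. Hence

$$\Delta\le(2\eta\sqrt{2n}+\eta^2)\gamma^2\le4\eta\sqrt n\,\gamma^2=\frac{\sigma\gamma^2}{2\kappa}.$$

In Example II, $f=a_{VH}$ and $\Delta$ is the change in $\mu h^2$. The new $h$ lies between $h$ and $v$, so $\Delta\le0$ unless $|h|<|v|$. If $|h|<|v|$, then $\Delta\le\mu v^2$ and $\pi_f\le4\mu v^2/\gamma^2$. From $v=e_U^\top z-\sqrt2\,a_{UV}^\top z$ we get $v^2\le3\gamma^2$. Therefore

$$\kappa\pi_f\Delta\le36n\mu^2\gamma^2\le\gamma^2/10=\sigma\gamma^2/2 .$$

This proves the claim. Lemma 3 gives $\Phi\le(7M+\kappa\Gamma)\gamma^2\le8M\gamma^2$, so (4.4) yields

$$\mathbb E_k\Phi(z_{k+1})\le\Big(1-\frac\sigma{16M}\Big)\Phi(z_k). \tag{4.5}$$

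It remains to find an early time at which $\Phi$ is comparable to $\|z_0\|^2$. A largest entry of $|g|$ is drawn with probability at least $1/n$. By Lemma 3, the expected decrease of $\|z\|^2$ in one step is then at least $\|Qz\|^2/(n\Gamma)$. Summing gives

$$\sum_{t\ge0}\mathbb E\|Qz_t\|^2\le n\Gamma\|z_0\|^2 .$$

Since $M\ge n\kappa\Gamma$, some $t<M$ has $\mathbb E\Phi(z_t)\le2\|z_0\|^2$. For $k\ge t$, (4.5) gives

$$\mathbb E\|z_k\|^2\le2e^{-\sigma(k-t)/(16M)}\|z_0\|^2\le3e^{-\sigma k/(16M)}\|z_0\|^2 .$$

For $k<t$ the last expression exceeds $\|z_0\|^2$, so the bound holds then too. We conclude by using $\lambda\le1/M$. □

We now run RSGS$_p$ with $b=e_L$ and $x_0=0$, so that $z_0=e_L$. The padding coordinates stay zero, and each step is one of four moves.

| Column drawn | Move | Effect |
|---|---|---|
| $a_{LU}$ | fill | average $LU$ |
| $a_{UV}$ | mix | average $UV$ |
| $e_U$ or $f$ | drain | set $u=0$ and average $VH$ |
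| $a_{Hj}$ | leaf move | average $Hj$ |

The first three are the *core moves*. All values stay nonnegative, and their maximum never increases. Only a fill changes $\ell$, and its new value satisfies

$$\ell'\ge\frac{M}{M+1}\,\ell. \tag{4.6}$$

Also, $\|g\|_\infty\le\frac32\max_\alpha\xi_\alpha$.

Call a state *balanced* if all values lie in $[0,2\ell]$. Put

$$S=\min\{\mu/\tau,\ N\tau^{p/2}\},\qquad c_0=\frac{600^{-p}}{200},\qquad W=\lfloor c_0S\rfloor,\qquad q=\frac{24^{-p}}4 .$$

In both examples, $S\ge n^\chi/180$.

**Lemma 5.** *From a balanced state with $u=\ell>0$, the probability that the next $W$ steps contain no fill is at least $q^4/2$.*

*Proof.* We may assume that $W\ge1$ and, by homogeneity, that $\ell=1$. All values then remain in $[0,2]$, and $\|g\|_\infty\le3$. A leaf move leaves $\ell,u,v$ unchanged and changes $h$ by at most $2\tau/\mu$. During $W$ steps, the absolute changes of $h$ caused by leaf moves therefore total at most $2c_0\le1/100$.

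Let $\bar y$ be a median of the leaf values at the start. Define the *script* to be

- drain, mix, drain, if initially $v\ge1/2$;
- mix, drain, mix, drain, if initially $v<1/2$.

A history of at most $W$ steps becomes *locked* at the first drain after which $|h-\bar y|\ge1/50$. It is *regular* if its core moves form an initial segment of the script and none of them comes after locking. A regular history contains no fill.

*Before locking.* Follow a regular history. If the script begins with a mix, then $|u-v|\ge1/2$ until that move. While the first drain is awaited, $u,v\ge1/2$. This drain produces $u=0$ and $v=h=h_1$ with $h_1\ge1/4$. The next mix produces $u=v=h_1/2$.

Just before the second drain, $H$ has a value $h'$ with $|h'-h_1|\le1/100$. That drain produces $h_2=(h_1/2+\mu h')/(1+\mu)$, and

$$h_1-h_2=\frac{h_1/2-\mu(h'-h_1)}{1+\mu}\ge\frac{1/8-1/100}2>\frac1{25}.$$

One of $h_1,h_2$ is therefore at least $1/50$ away from $\bar y$. Hence locking occurs no later than the end of the script, and an unlocked regular history always has a next scripted move.

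The values just computed show that some column triggering this move has $|g_i|\ge1/8$. Conditional on a core move, the scripted one has probability at least $8^{-p}/(4\cdot3^p)=q$.

*After locking.* A locked regular history has $|h-\bar y|\ge1/100$. At least $N/2$ leaves started at $\bar y$ or on the side of $\bar y$ opposite to $h$. At most $W\le N/4$ leaves have changed since then. So at least $N/4$ leaf columns have $|g_i|\ge\sqrt\tau/200$. The probability of a core move is at most

$$\frac{4\cdot3^p}{(N/4)(\sqrt\tau/200)^p}=\frac{16\cdot600^p}{N\tau^{p/2}}\le\frac1{2W}.$$

*Conclusion.* Let $Y_t=q^{-j}$ if the history of length $t$ is regular and contains $j$ core moves. Let $Y_t=0$ if it is not regular. The two cases above give $\mathbb E_tY_{t+1}\ge(1-\frac1{2W})Y_t$ for $t<W$. Since $Y_0=1$, we get $\mathbb EY_W\ge1/2$. As $Y_W\le q^{-4}$, the history of length $W$ is regular with probability at least $q^4/2$. □

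To apply Lemma 5 over an unbounded horizon, we must also show that unbalanced states are rare.

**Lemma 6.** *There is a constant $C_p$, depending only on $p$, such that in both examples RSGS$_p$ started at $z_0=e_L$ satisfies*

$$\mathbb E\ln\frac{\|z_0\|^2}{\|z_k\|^2}\le C_p\lambda\,(1+kn^{-\chi})\qquad\text{for all }k\ge0 .$$

*Proof.* Let $K_k$ be the number of fills in the first $k$ steps. Let $B_k$ be the number of unbalanced states among $z_0,\dots,z_{k-1}$. We first prove that

$$\mathbb EB_k\le\tfrac12\,\mathbb EK_k. \tag{4.7}$$

Define

$$\phi_\alpha=(\xi_\alpha/\ell-1)_+,\qquad Z=\Big(\sum_{\alpha\ne L}w_\alpha\phi_\alpha^2\Big)^{1/2},\qquad\Psi=\ln(1+Z/\sqrt n).$$

Initially $\Psi=0$.

A fill makes $\phi_U=0$. By (4.6), every other $\phi_\alpha$ becomes at most $(1+1/M)\phi_\alpha+1/M$. Thus $Z$ becomes at most $(1+1/M)Z+\sqrt n/M$, and $\Psi$ increases by at most $1/M$.

The other moves fix $\ell$ and do not increase $Z$. Indeed, setting $u=0$ lowers $Z^2$ by $\phi_U^2$. After averaging an edge $\alpha\beta\ne LU$, convexity shows that the new $\phi$ at its ends is at most the weighted mean of $\phi_\alpha$ and $\phi_\beta$. So this averaging lowers $Z^2$ by at least $c_{\alpha\beta}(\phi_\alpha-\phi_\beta)^2$.

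Now take an unbalanced state, scaled so that $\ell=1$, and put $d=\max_\alpha\phi_\alpha>1$. Then $\tau\le Z^2\le nd^2$ and $\|g\|_\infty\le3d$. Every vertex is within three edges of $U$. Hence either $\phi_U\ge d/4$, or some edge $\alpha\beta\ne LU$ has $|\phi_\alpha-\phi_\beta|\ge d/4$.

The corresponding move lowers $Z^2$ by at least $\tau d^2/32\ge\tau Z^2/(32n)$. It therefore lowers $Z$ by at least $\tau Z/(64n)$, and it lowers $\Psi$ by at least

$$\frac\tau{64n}\cdot\frac Z{\sqrt n+Z}\ge\frac1{128}\Big(\frac\tau n\Big)^{3/2}.$$

In the two cases, $e_U^\top z$ or $|a_{\alpha\beta}^\top z|$, respectively, is at least $\sqrt\tau\,d/6$. Using (4.2) for the edge $VH$, some column triggering the move has $|g_i|\ge\eta\sqrt\tau\,d/12$. The move thus has probability at least $n^{-1}(\eta\sqrt\tau/36)^p$.

At an unbalanced state, this move therefore contributes at most $-\delta$ to the expected change of $\Psi$. Summing over the first $k$ steps gives

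$$0\le\mathbb E\Psi(z_k)\le\mathbb EK_k/M-\delta\,\mathbb EB_k .$$

Since $M\ge2/\delta$, this proves (4.7).

Let $K_k'$ count those fills in the first $k$ steps that produce a balanced state. Then $K_k\le K_k'+B_k+1$. After such a fill $u=\ell$, so by Lemma 5 it is followed by $W$ fill-free steps with conditional probability at least $q^4/2$. Fills that are followed by $W$ fill-free steps are at least $W+1$ steps apart. Hence

$$\frac{q^4}2\,\mathbb EK_k'\le1+\frac k{W+1}\le1+\frac k{c_0S}.$$

Combining this with (4.7) gives

$$\mathbb EK_k\le2+4q^{-4}\Big(1+\frac k{c_0S}\Big).$$

Finally, $\|z_0\|^2=M\ell_0^2$ and $\|z_k\|^2\ge M\ell_k^2$. By (4.6) and Lemma 3,

$$\ln\frac{\|z_0\|^2}{\|z_k\|^2}\le\frac{2K_k}M\le14\lambda K_k .$$

The lemma follows from $S\ge n^\chi/180$. □

**Theorem 2.** *Let $n\ge8$ and $0<p<\infty$. There is a constant $c_p>0$, depending only on $p$, with the following properties. Assume (4.1) and $M\ge2C_p$.*

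*(i) The matrix of Example I satisfies*

$$T^{\rm S}_p(A,\varepsilon)\ge c_p\,n^{2/(p+2)}\,T^{\rm N}_p(A,\varepsilon)\qquad\text{for all }0<\varepsilon\le1/4 .$$

*Consequently, for each such $\varepsilon$,*

$$c_p\,n^{2/(p+2)}\le\sup_A\frac{T^{\rm S}_p(A,\varepsilon)}{T^{\rm N}_p(A,\varepsilon)}\le8\ln(1/\varepsilon)\,n^{2/(p+2)},$$

*where the supremum is over full column rank matrices with $n$ unit columns.*

*(ii) For $p=2$, the matrix of Example II has orthogonal pairs and satisfies*

$$T^{\rm S}_2(A,\varepsilon)\ge c_2\,n^{1/4}\,T^{\rm N}_2(A,\varepsilon)\qquad\text{for all }0<\varepsilon\le1/4 .$$

*Proof.* Let $k=T_p^{\rm S}(A,\varepsilon)$. We have $C_p\lambda\le1/2\le\frac12\ln(1/\varepsilon)$. Jensen's inequality and Lemma 6 give

$$\ln(1/\varepsilon)\le\mathbb E\ln\frac{\|z_0\|^2}{\|z_k\|^2}\le\tfrac12\ln(1/\varepsilon)+C_p\lambda kn^{-\chi}.$$

Thus $k\ge n^\chi\ln(1/\varepsilon)/(2C_p\lambda)$. On the other hand, Lemma 4 gives

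$$T_p^{\rm N}(A,\varepsilon)\le\Big\lceil\frac{16\ln(3/\varepsilon)}{\sigma\lambda}\Big\rceil\le\frac{64\ln(1/\varepsilon)}{\sigma\lambda}.$$

Both lower bounds follow with $c_p=\sigma/(128C_p)$. The upper bound is (3.3). □

Example I attains the rate $\rho$ of Theorem 1, up to a constant, when $\nu$ is comparable to $\lambda$. Direct sums cover the rest of the range $\lambda/n\le\nu\le\lambda$.

**Theorem 3.** *Let $0<p<\infty$, and let $n$ and $s$ be integers with $1\le s\le n/8$. There are nonsingular $n\times n$ matrices with unit columns, arbitrarily small $\lambda$, and $\lambda/(8s)\le\nu\le7\lambda/s$, on which RSGS$_p$ satisfies*

$$\mathbb E\|z_k\|^2\ge e^{-1-64C_p\rho k}\|z_0\|^2\qquad\text{for all }k\ge0$$

*from a suitable $z_0\ne0$.*

*Proof.* Let $n'$ be the largest even integer not exceeding $n/s$. Then $n'\ge8$ and $n'\ge n/(2s)$. Let $A'$ be Example I of order $n'$, with $M\ge\max\{n,8C_p\}$ in addition to (4.1).

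Let $A$ be the direct sum of $s$ copies of $A'$ and an identity matrix of order $n-sn'$. Order its columns so that the pairs within each copy remain symmetric. Then $\lambda(A)=\lambda(A')$, and (4.3) gives

$$\frac1{\nu(A)}=\frac s{\nu(A')}+n-sn'\in[sM,\,8sM].$$

Lemma 3 now gives the stated bounds on $\nu$. They imply

$$\rho\ge\frac\lambda{8s(n/s)^\theta}\ge\frac{\lambda}{16s\,(n')^{\theta}} .$$

Start every copy at $e_L$ and the identity part at zero. Conditional on a step being made in a given copy, it has the law of an RSGS$_p$ step for $A'$. We can therefore realize the process from $s$ independent trajectories for $A'$, advancing one of them at each step.

Put $k'=\lfloor2k/s\rfloor$. Let $\Lambda_j\ge0$ be the decrease in the logarithm of the squared norm during the first $k'$ steps of trajectory $j$. After $k$ steps in total, the set $J$ of copies advanced at most $k'$ times has $|J|\ge s/2$. Monotonicity of the norms and convexity give

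$$\frac{\|z_k\|^2}{\|z_0\|^2}\ge\frac1s\sum_{j\in J}e^{-\Lambda_j}\ge\frac12\exp\Big(-\frac2s\sum_{j=1}^s\Lambda_j\Big).$$

By Lemma 6,

$$\mathbb E\ln\frac{\|z_0\|^2}{\|z_k\|^2}\le\ln2+2C_p\lambda+\frac{4C_p\lambda k}{s\,(n')^\theta}\le1+64C_p\rho k .$$

Jensen's inequality completes the proof. □

**Remark 2.** Lemma 6 bounds the expectation of a nonnegative logarithm. By Markov's inequality, the slow convergence is typical and is not caused by rare runs. The examples are ill-conditioned, and our unoptimized constants establish a slowdown only for large $n$. They do not conflict with the gains that [4] reports on its test matrices.

## 5. Conclusions

An RSGS step is never worse than the NRGS step from the same point, but it changes the probabilities of later steps. For matrices with unit columns and at fixed accuracy, this can increase the worst-case iteration count by a factor of order $\sqrt n$, and by no more. The RSGS rate of order $\lambda/n$ in [4] improves to $\sqrt{\nu\lambda/n}$. For small $\lambda$, our examples attain this rate up to a constant throughout the range of $\nu/\lambda$. For orthogonal pairs we have shown only that the largest slowdown lies between the orders $n^{1/4}$ and $n^{1/2}$, and its exact order remains open.

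## References

1. D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: Convergence rates and conditioning, *Math. Oper. Res.*, **35** (2010), 641–654.
2. J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke, Coordinate descent converges faster with the Gauss-Southwell rule than random selection, *Proc. Int. Conf. Mach. Learn.*, 2015, 1632–1641.
3. Y. Q. Niu, B. Zheng, A new randomized Gauss-Seidel method for solving linear least-squares problems, *Appl. Math. Lett.*, **116** (2021), 107057.
4. F. Sha, J. Zhang, Randomized symmetric Gauss-Seidel method for solving linear least squares problems, *AIMS Math.*, **9** (2024), 17453–17463.
5. R. Gower, D. Molitor, J. Moorman, D. Needell, Adaptive sketch-and-project methods for solving linear systems, arXiv:1909.03604.
6. S. Steinerberger, A weighted randomized Kaczmarz method for solving linear systems, arXiv:2007.02910.
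7. E. Coleman, Residual-weighted randomized Jacobi: Sharpened bounds via residual concentration and asynchronous extension, arXiv:2606.01232.
8. S. U. Stich, A. Raj, M. Jaggi, Approximate steepest coordinate descent, *Proc. Int. Conf. Mach. Learn.*, 2017. arXiv:1706.08427.
9. S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht, Breaking locality accelerates block Gauss-Seidel, arXiv:1701.03863.
10. D. Y. Xie, X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685.
11. G. O. Roberts, S. K. Sahu, Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler, *J. R. Stat. Soc. B*, **59** (1997), 291–317.
12. A. E. Holroyd, Some circumstances where extra updates can delay mixing, arXiv:1101.4690.
13. Y. Peres, P. Winkler, Can extra updates delay mixing?, arXiv:1112.0603.
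14. N. Loizou, P. Richtárik, Revisiting randomized gossip algorithms: General framework, convergence rates and novel block and accelerated protocols, *IEEE Trans. Inf. Theory*, **67** (2021), 8300–8324.
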